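# The Exact Price of Model Uncertainty for a Mean-Field Cash Flow in the Gaussian Fourier Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Agram and Øksendal study mean-field control in which an opponent replaces the law of the state by another measure. They work with the Hilbert norm $\|\nu\|^2=\int|\hat\nu(y)|^2e^{-y^2}dy$. In their application, a positive cash flow, the measure acts through the mass it gives to a set. We determine how well the norm controls this mass.

Let $M$ be a law on $(0,\infty)$ with finite mean and a positive continuous density $m$ that decays more slowly than every Gaussian. Among all probability measures on $\mathbb R$ within distance $\varepsilon$ of $M$, the largest error in the mass of $[a,\infty)$, $a>0$, is asymptotic to
$$\sqrt{3\pi^3a/2}\;m(a)\,(\log\varepsilon^{-2})^{-3/4}.$$

We apply this to the consumption game with penalty $\lambda\|\mu(t)-M(t)\|^2$, when the set is $[a,\infty)$, the noise is a geometric Lévy process with a Brownian part, and the consumption rates lie in a compact subinterval of $(0,\infty)$. Model uncertainty then lowers the value by $(\Lambda_*+o(1))(\log\lambda)^{-3/4}$. We identify the constant $\Lambda_*>0$, which does not depend on the opponent's information.

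**MSC(2020):** 93E20, 91A15, 60E10, 30D15.

**Keywords:** Mean-field stochastic differential equation; model uncertainty; measure-valued control; maximum mean discrepancy; extremal entire functions; optimal consumption.

## 1 Introduction

One way to make a mean-field model uncertain is to distrust the measure in its coefficients. In Agram and Øksendal [1], an opponent substitutes a measure $\mu(t)$ for the law $M(t)$ of the state and pays for the difference. Their maximum principles ask for Fréchet differentiability in a Hilbert space $\mathcal M$ of measures. Their application is a positive cash flow with growth rate $\mu(t)(V)$. There the penalty is $[(\mu(t)-M(t))(V)]^2$, and the Hilbert norm does not appear in it.

The purpose of this paper is to find how far the norm can take over this role. Theorem 3 gives the exact asymptotic range of $\mu(V)$ over a small ball of probability measures, for finite unions of intervals $V$ and slowly decaying laws on $(0,\infty)$. The range shrinks only logarithmically. Theorem 10 gives the resulting loss in the consumption game when $V$ is a half-line. The lower bounds come from an explicit construction and hold for all the norms $\mathcal M^{(k)}$ of [1]. The matching upper bounds are proved for the main norm, $k=0$.

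The opponent may put mass on the negative axis, so the upper bound cannot rest on a support condition for $\mu$. We use the positivity of $\mu$ instead, by testing against squares.

Up to a factor, the norm is the maximum mean discrepancy of a Gaussian kernel. Robust optimization over its balls is studied by Staib and Jegelka [11] and by Zhu *et al.* [16], who prove a general duality theorem. For Wasserstein balls and smooth losses, the first-order price of ambiguity was found by Bartl *et al.* [4]. Vayer and Gribonval [14] and Pegoraro [10] show that the Gaussian discrepancy admits no Hölder inverse bound. The closest quantitative results are Esseen's smoothing inequality (see [6]), which works at the scale $(\log\varepsilon^{-1})^{-1/2}$, and the Gaussian deconvolution rates of Dedecker and Michel [7] on the line and of Wu and Yang [15] on a bounded interval. These do not give the asymptotics of the worst-case probability or of the value of the game.

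Several of our tools are classical. Oscillating perturbations are standard in deconvolution lower bounds (Fan [8]), and our contour shift is the one used for the trapezoidal rule [12]. We also use the Beurling–Selberg majorant [13] and the Carleman–Goluzin–Krylov method of damping a Cauchy integral by an outer function [2]. Testing against squares goes back to Chebyshev, Markov and Stieltjes.

## 2 The weighted Sobolev norm and the mass of a set

**Definition 1.** For a finite signed measure $\nu$ on $\mathbb R$ and $k=0,1,2,\dots$, put
$$\hat\nu(y)=\int e^{ixy}d\nu(x),\qquad \|\nu\|_k^2=\int_{\mathbb R}|\hat\nu(y)|^2|y|^ke^{-y^2}dy,\qquad\|\nu\|=\|\nu\|_0 .$$
For a random measure, $\mathbb E\|\nu\|_k^2$ is the squared norm in the space $\mathcal M^{(k)}$ of [1].

**Definition 2.** A set $V\subset\mathbb R$ is a *threshold set* if there are points $0<a_1<\dots<a_n$, $n\ge1$, such that $\mathbf 1_V$ is locally constant off these points and has different one-sided limits at each of them.

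A function $\psi:(0,\infty)\to(0,\infty)$ is *slowly decaying* if it is continuous and $\liminf_{x\to\infty}x^{-2}\log\psi(x)\ge0$.

Throughout,
$$\kappa=\sqrt{\frac{8}{3\pi}},\qquad c_*=\frac{2\pi}{\kappa}=\sqrt{\frac{3\pi^3}{2}} .$$

**Theorem 3.** *Let $M$ be a probability measure on $(0,\infty)$ with finite mean and a slowly decaying density $m$. Let $V$ be a threshold set. For either choice of sign, as $\varepsilon\to0$,*
$$\sup_{\|\mu-M\|\le\varepsilon}\pm\big(\mu(V)-M(V)\big)=\Big(c_*\sum_{j=1}^n\sqrt{a_j}\,m(a_j)+o(1)\Big)(\log\varepsilon^{-2})^{-3/4},\tag{1}$$
*where $\mu$ ranges over all probability measures on $\mathbb R$. The same formula holds if $\mu$ is required to be equivalent to $M$.*

The proof is in Section 4. If $M=\mathcal L_{\mathbb P}(X)$, the measures equivalent to $M$ are the laws $\mathcal L_{\mathbb Q}(X)$ with $\mathbb Q\sim\mathbb P$. So the two kinds of ambiguity mentioned in [1], a change of probability and an arbitrary law, have the same effect in (1).

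**Example 4.** The theorem covers all lognormal and gamma laws. It shows that at such a law $\mu\mapsto\mu(V)$ is not Hölder continuous of any order, even on probability measures. In particular, the evaluation functional $\chi_V$ in the adjoint equation of [1, Section 5] is not a bounded functional on $\mathcal M_0$.

## 3 Preliminaries

### 3.1 Some facts about entire functions

We use the following two results.

* *Beurling's function* [13]. There is an entire function $\mathsf B$ of exponential type $2\pi$ such that $D=\mathsf B-\operatorname{sgn}$ satisfies, on $\mathbb R$,
$$0\le D(u)\le2\Big(\frac{\sin\pi u}{\pi u}\Big)^2,\qquad\int_{\mathbb R} D=1 .$$
We write $\mathsf B_\tau(u)=\mathsf B(\tau u/2\pi)$ and $D_\tau(u)=D(\tau u/2\pi)$.

* *Factorization* [5, Section 7.5]. An entire function of exponential type at most $\tau$ that is nonnegative and integrable on $\mathbb R$ equals $|A|^2$ on $\mathbb R$, where $A\in L^2(\mathbb R)$ has Fourier transform supported in $[-\tau/2,\tau/2]$.

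We also fix a Schwartz probability density $\phi$ with Fourier transform supported in $[-1,1]$, and put $\phi_s(x)=s\phi(sx)$.

### 3.2 Densities

Let $\mathbb F$ be generated by a Brownian motion $B$ and an independent Poisson random measure $\mathcal N$ with Lévy measure $\Pi$. Fix $T>0$, $\sigma>0$ and a deterministic function $\gamma>-1$ with $\int(\gamma^2+\log^2(1+\gamma))\,d\Pi<\infty$. Let $e^{Z(t)}$ be the stochastic exponential of $\sigma B(t)+\int_0^t\!\int\gamma\,d\tilde{\mathcal N}$. Then $Z$ is a square integrable Lévy process and $\mathbb Ee^{Z(t)}=1$.

**Lemma 5.** *Let $\beta$ be predictable with $|\beta|\le K$. Then $\int_0^t\beta\,ds+Z(t)$ has a continuous density $p_t\le Ct^{-1/2}$ for $0<t\le T$. For each $t_0>0$ there are $C'<\infty$ and $\alpha\in(0,1]$ such that*
$$|p_t(y)-p_t(y')|\le C'|y-y'|^\alpha,\qquad p_t(y)\ge e^{-C'(1+y^2)},\qquad t_0\le t\le T .$$
*The constants depend on $\beta$ only through $K$.*

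**Proof.** Condition on $\mathcal N$. By Gyöngy's theorem [9], $\int_0^t\beta\,ds+\sigma B(t)$ has the same one-dimensional marginals as a solution of $dY=b(t,Y)dt+\sigma dB$, $Y(0)=0$, with $b$ measurable and $|b|\le K$. By Aronson [3], the density of $Y(t)$ lies between $C^{-1}t^{-1/2}e^{-Cy^2/t}$ and $Ct^{-1/2}e^{-y^2/(Ct)}$ and is Hölder continuous for $t\ge t_0$. The constants depend only on $K,\sigma,T$ and, for the Hölder bound, $t_0$.

The density $p_t$ is an average of such densities, translated by $Z(t)-\sigma B(t)$. Averaging preserves the bound $Ct^{-1/2}$ and the Hölder estimate. The lower bound survives because these translations are tight for $t\le T$. $\square$

## 4 The worst-case law

### 4.1 The lower bound

**Proposition 6.** *Let $\psi$ be slowly decaying, let $V$ be a threshold set, and let $k\ge0$ and $\eta_0\in(0,1)$. For all small $\varepsilon$ there is a finite signed measure $\nu$ on $(0,\infty)$, with density greater than $-\psi$, such that $\nu(\mathbb R)=0$, $\|\nu\|_k\le\varepsilon$ and*
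$$\nu(V)\ge(1-\eta_0)\,c_*\sum_j\sqrt{a_j}\,\psi(a_j)\,(\log\varepsilon^{-2})^{-3/4}.$$

**Proof.** Fix $0<\eta<\min(1/5,a_1/2)$. We let $\eta\to0$ at the end.

*Step 1: the phase.* On the strip $|\operatorname{Im}s|<\pi$ define
$$\zeta(s)=\frac2\pi(s\coth s-1),\qquad\Psi(s)=\frac1\pi\big(s+s\coth^2s-\coth s\big).$$
Both functions are holomorphic, $\zeta$ is even and $\Psi$ is odd. Direct calculation gives
$$\Psi'=\zeta'\coth s,\qquad\zeta(s)\sim\frac{2s^2}{3\pi},\quad\Psi(s)\sim\frac{4s}{3\pi}\quad(s\to0).$$
The function $\zeta$ is an increasing bijection of $[0,\infty)$. Since
$$\frac{\zeta(s)}{s^2}=\frac4\pi\sum_{l\ge1}\frac1{s^2+l^2\pi^2}$$
has positive real part, $\zeta$ has an odd holomorphic square root $\sqrt\zeta$ that is positive on $(0,\infty)$.

For $0\le\operatorname{Im}s\le\pi/2$, the functions $\zeta'$, $\operatorname{Im}\zeta$ and $\operatorname{Im}\Psi$ are bounded, and $\operatorname{Re}\zeta(s)=\frac2\pi|\operatorname{Re}s|+O(1)$. From $\coth(v+i\pi/2)=\tanh v$ we get the two identities on which the construction rests:
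$$\operatorname{Im}\zeta(v+\tfrac{i\pi}2)=\tanh v,\qquad\operatorname{Im}\Psi(v+\tfrac{i\pi}2)=\tfrac12(1+\tanh^2v).\tag2$$

For $R\ge1$ define $\Phi_R$ on $[\eta,\infty)$ by
$$\Phi_R(\eta+R\zeta(s))=R^2\Psi(s),\qquad s\ge0 .$$
Then $u_R(x):=1/\Phi_R'(x)=R^{-1}\Theta((x-\eta)/R)$, where $\Theta=\tanh\circ\,\zeta^{-1}$. Near zero, $\Theta(\xi)$ is an analytic function of $\sqrt\xi$ and is asymptotic to $\sqrt{3\pi\xi/2}$. At infinity it is bounded and its first two derivatives decay exponentially. Hence
$$|u_R^{(i)}(x)|\le CR^{-3/2}(x-\eta)^{1/2-i},\qquad i=0,1,2,\tag3$$
and for fixed $x>\eta$, as $R\to\infty$,
$$u_R(x)\sim\sqrt{\tfrac{3\pi}{2}(x-\eta)}\,R^{-3/2},\qquad\Phi_R(x)\sim\kappa\sqrt{x-\eta}\,R^{3/2}.\tag4$$

*Step 2: the perturbation.* For an integer $N\ge1$ put
$$h_j(x)=\Big(\frac{\sin(x-a_j)}{x-a_j}\Big)^{2N}e^{-\eta(x-a_j)^2},\qquad g_j(x)=(1-2\eta)\psi(a_j)\sqrt{\frac{(x-\eta)_+}{a_j-\eta}}\;h_j(x).$$
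Since $\psi$ is slowly decaying, $\sqrt{x-\eta}\,e^{-\eta(x-a_j)^2}/\psi(x)$ is bounded on $[\eta,\infty)$. The first factor of $h_j$ is at most one, and as $N\to\infty$ it tends to zero uniformly off every neighbourhood of $a_j$. We can therefore fix $N$ so that
$$\sum_jg_j\le(1-\eta)\psi,\qquad g_j(a_i)\le\eta\quad(i\ne j).$$

Let $\mathcal K\ge0$ be a Fejér kernel with period $2\pi$ and mean one, and put $W(\vartheta)=\int_0^\vartheta(\mathcal K-1)$. Then $W$ is odd and periodic, and $|W|\le\pi$. Choose the degree of $\mathcal K$ so large that $W(\vartheta_0)\ge\pi-\eta$ for some $\vartheta_0$. Define, on $[\eta,\infty)$,
$$\nu_{j,R}(dx)=g_j(x)\big(\mathcal K(\Phi_R(x))-1\big)dx .$$
Its density is at least $-g_j$.

*Step 3: the norm.* The function $\mathcal K-1$ is a finite combination of terms $2\cos l\vartheta$ with $l\ge1$. Substitute $x=z(s):=\eta+R\zeta(s)$. By parity,
$$\int_\eta^\infty e^{ixy}g_j(x)\,2\cos(l\Phi_R(x))\,dx=C_jR^{3/2}\int_{\mathbb R}\sqrt{\zeta(s)}\,\zeta'(s)\,h_j(z(s))\,e^{iyz(s)+ilR^2\Psi(s)}ds,$$
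where $C_j$ does not depend on $R$. The Gaussian factor in $h_j$ allows us to move the contour to $s=v+i\pi/2$. By (2), on this line
$$|h_j(z)|\le e^{2NR+\eta R^2}e^{-\eta(\operatorname{Re}z-a_j)^2},$$
$$|e^{iyz+ilR^2\Psi}|\le\exp\big(-yR\tanh v-\tfrac12R^2(1+\tanh^2v)\big).$$
Completing the square shows that the last expression has norm at most $CR^{k/2}e^{-R^2/2}$ in $L^2(|y|^ke^{-y^2}dy)$, uniformly in $v$. Its value at $y=0$ is at most $e^{-R^2/2}$. Moreover,
$$\int_{\mathbb R}(1+|v|)e^{-\eta(\operatorname{Re}z-a_j)^2}dv\le C$$
uniformly in $R\ge1$. Minkowski's inequality gives, for large $R$,
$$\|\nu_{j,R}\|_k+|\nu_{j,R}(\mathbb R)|\le e^{-(1/2-2\eta)R^2}.\tag5$$

*Step 4: the mass of $V$.* We have $\mathcal K(\Phi_R)-1=u_R\,(W\circ\Phi_R)'$, and $W$ has a bounded primitive. Two integrations by parts and (3) give
$$\nu_{j,R}([a_i,\infty))=-g_j(a_i)\,u_R(a_i)\,W(\Phi_R(a_i))+O(R^{-3}).\tag6$$
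Almost everywhere, $\mathbf 1_V=\text{const}+\sum_ie_i\mathbf 1_{[a_i,\infty)}$ with $e_i=\pm1$.

Define $R_0$ by $(1-5\eta)R_0^2=\log\varepsilon^{-2}$. By (4) and continuity in $R$, for small $\varepsilon$ there is $R_j\in[R_0,(1+\eta)R_0]$ such that
$$\Phi_{R_j}(a_j)\equiv-e_j\vartheta_0\pmod{2\pi}.$$
Put $\nu=\sum_j\nu_{j,R_j}-\beta g_1\,dx$, with the constant $\beta$ chosen so that $\nu(\mathbb R)=0$. By (5), both $\beta$ and $\|\nu\|_k$ are $o(\varepsilon)$. So for small $\varepsilon$ we have $\|\nu\|_k\le\varepsilon$, and the density of $\nu$ exceeds $-\psi$.

Finally, $\nu(V)=\sum_ie_i\nu([a_i,\infty))$. By (4), (6) and $\pi\sqrt{3\pi/2}=c_*$,
$$\liminf_{\varepsilon\to0}\,(\log\varepsilon^{-2})^{3/4}\nu(V)\ge c_*\sum_j\sqrt{a_j}\,\psi(a_j)-O(\eta).$$
The constant in $O(\eta)$ depends only on $V$ and $\psi$. It remains to take $\eta$ small. $\square$

### 4.2 The upper bound

We need to approximate $\cos(t\sqrt x)$, for $t$ of order $R^{3/2}$, by functions with frequencies of order $R$ and controlled coefficients. The following lemma is proved in the Appendix.

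**Lemma 7.** *Let $0<\kappa'<\kappa$. There is $c>0$ such that the following holds for all large $R$, with $b=R^{-4}$. For $0\le t\le\frac12\kappa'R^{3/2}$ there are functions $G_t(y)$, jointly measurable in $(t,y)$ and supported in $|y|\le R/2$, such that*
$$|G_t(y)|\le e^{-cR^2+R^2/4-y^2},\qquad\sup_{x\ge0}\Big|e^{-bx}\cos(t\sqrt x)-\int e^{-ixy}G_t(y)\,dy\Big|\le e^{-cR^2}.$$

**Proposition 8.** *Let $V$ be a threshold set, $0<\delta<\min(1,a_1)$ and $A_0<\infty$. There are $C$ and $R_0$ with the following property. Suppose that $M$ is a probability measure on $[0,\infty)$ with mean at most $A_0$, and that on each interval $(a_j-\delta,a_j+\delta)$ it has a density bounded by $m_j$. If $R\ge R_0$ and $\mu$ is a probability measure on $\mathbb R$ with $\|\mu-M\|\le e^{-R^2/2}$, then*
$$|\mu(V)-M(V)|\le(1+\delta)c_*R^{-3/2}\sum_j\sqrt{a_j+2\delta}\;m_j+CR^{-2}.$$

**Proof.** Write $\nu=\mu-M$ and $I_R=[-\delta/2,R^2]$. All constants depend only on $V,\delta,A_0$.

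*Step 1: the mass outside $I_R$.* Let $f_0=\mathbf 1_{[-\delta/4,R^2/2]}*\phi_{R/2}$. Its Fourier transform is bounded by $R^2$ and supported in $[-R/2,R/2]$. By the Cauchy–Schwarz inequality,
$$\Big|\int f_0\,d\nu\Big|\le CR^{5/2}e^{R^2/8}\|\nu\|=O(R^{-2}).$$
We have $0\le f_0\le1$. Also $f_0=O(R^{-2})$ off $I_R$, and $f_0=1-O(R^{-2})$ on $[0,R^2/4]$. Since $M((R^2/4,\infty))\le4A_0R^{-2}$, it follows that
$$\mu(\mathbb R\setminus I_R)=O(R^{-2}).\tag7$$

*Step 2: a majorant that is a square.* Put $w(x)=\sqrt{x+\delta}$ and $\tau=\kappa R^{3/2}/(1+\delta)$. Let $I\subset I_R$ be a nondegenerate closed interval, with $w(I)=[w_1,w_2]$. Selberg's majorant
$$S(w)=\tfrac12\big(\mathsf B_\tau(w-w_1)+\mathsf B_\tau(w_2-w)\big)$$
has exponential type at most $\tau$ and satisfies
$$0\le S-\mathbf 1_{[w_1,w_2]}\le\tfrac12D_\tau(w-w_1)+\tfrac12D_\tau(w_2-w).\tag8$$
In particular $S\le3$ and $\int S=O(R)$. Factor $S=|A|^2$ as in Section 3.1, and set
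$$\chi=\mathbf 1_{[\sqrt\delta/2,\infty)}*\phi_R,\qquad A_e(w)=(A\chi)(w)+(A\chi)(-w).$$
We have $0\le\chi\le1$, $\chi=O(R^{-2})$ on $(-\infty,0]$, and $\chi=1-O(R^{-2})$ on $[\sqrt{\delta/2},\infty)$. Therefore
$$|A_e|^2\le S+O(R^{-2})\ \text{ on }[0,\infty),\qquad|A_e|^2\ge1-O(R^{-2})\ \text{ on }[w_1,w_2].\tag9$$

The function $A_e$ is even and has spectrum in $[-\tau/2-R,\tau/2+R]$. By Plancherel's theorem,
$$A_e(w)=\int_0^{\tau/2+R}\cos(tw)\,\alpha(t)\,dt,\qquad\|\alpha\|_{L^1}=O(R^2).$$
Fix $\kappa'\in(\kappa/(1+\delta),\kappa)$, so that $\tau/2+R\le\frac12\kappa'R^{3/2}$ for large $R$. Integrate Lemma 7 against $\alpha$ and decrease $c$. We obtain a function
$$f(x)=\int e^{-i(x+\delta)y}G(y)\,dy,\qquad|G(y)|\le e^{-cR^2+R^2/4-y^2}\mathbf 1_{|y|\le R/2},$$
such that
$$\big|f(x)-e^{-b(x+\delta)}A_e(w(x))\big|\le e^{-cR^2},\qquad x\ge-\delta.\tag{10}$$

We have no approximation of this kind for $x<-\delta$, but $|f|^2$ is nonnegative there, which is all we need. Since $y^2+(y+v)^2=2(y+v/2)^2+v^2/2$,
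$$\Big|\int|f|^2d\nu\Big|\le\iint|G(y)G(y+v)|\,|\hat\nu(v)|\,dy\,dv\le Ce^{-2cR^2+R^2/2}\int_{-R}^R|\hat\nu(v)|e^{-v^2/2}dv .$$
The right side is at most $C\sqrt R\,e^{-2cR^2}$. On $I_R$ we have $b(x+\delta)=O(R^{-2})$. Hence (9) and (10) give
$$\mu(I)\le\int|f|^2d\mu+O(R^{-2})\le\int S(w(x))\,dM(x)+O(R^{-2}).\tag{11}$$

*Step 3: the endpoints.* By (8), the last integral exceeds $M(I)$ by at most one term for each endpoint $x_*$ of $I$, of the form
$$\tfrac12\int D_\tau\big(\pm(w(x)-w(x_*))\big)\,dM(x).$$
We have $\frac12\int D_\tau=\pi/\tau$ and $D_\tau(u)\le C\min(1,(\tau u)^{-2})$. There are three cases to consider.

* If $x_*=a_j$, the image of $M$ under $w$ has density at most $2\sqrt{a_j+2\delta}\,m_j$ on a fixed neighbourhood of $w(a_j)$. The term is at most $2\pi\tau^{-1}\sqrt{a_j+2\delta}\,m_j+O(\tau^{-2})$.
* If $x_*=-\delta/2$, the term is $O(\tau^{-2})$, because $M$ is carried by $[0,\infty)$.
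* If $x_*=R^2$, the term is at most $M((R^2/4,\infty))+O(\tau^{-2})=O(R^{-2})$.

Apply (11) to the closure of each component of $V\cap I_R$ and add (7). Each $a_j$ occurs once as an endpoint, and $2\pi/\tau=(1+\delta)c_*R^{-3/2}$. This bounds $\mu(V)-M(V)$. The same argument applied to $\mathbb R\setminus V$ bounds $M(V)-\mu(V)$. $\square$

**Proof of Theorem 3.** For the upper bound, use Proposition 8 with $R^2=\log\varepsilon^{-2}$, and let $\varepsilon\to0$ and then $\delta\to0$. For the lower bound, apply Proposition 6 with $\psi=m$ to $V$ or to its complement. Then $\mu=M+\nu$ is a probability measure equivalent to $M$. $\square$

## 5 Optimal consumption under a norm penalty

We return to the cash flow of [1], with the noise of Section 3.2 and $V=[a,\infty)$, $a>0$:
$$dX(t)=X(t^-)\Big[\big(\mu(t)(V)-\rho(t)\big)dt+\sigma\,dB(t)+\int\gamma(z)\,\tilde{\mathcal N}(dt,dz)\Big],\qquad X(0)=x_0>0 .$$
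Let $\mathbb G^{(1)}$ and $\mathbb G^{(2)}$ be any subfiltrations of $\mathbb F$. The opponent chooses a $\mathbb G^{(1)}$-predictable process $\mu$ of probability measures on $\mathbb R$. The consumer chooses a $\mathbb G^{(2)}$-predictable rate $\rho$ with values in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$.

Write $M(t)=\mathcal L(X(t))$. For a bounded $\mathcal F_T$-measurable $\theta>0$, put
$$J_\lambda(\mu,\rho)=\mathbb E\Big[\int_0^T\big\{\log(\rho(t)X(t))+\lambda\|\mu(t)-M(t)\|^2\big\}dt+\theta\log X(T)\Big].$$
Let $J_\infty(\rho)$ be the payoff without uncertainty, that is, when $\mu(t)=M(t)$.

**Problem 9.** Compare $v_\lambda=\sup_\rho\inf_\mu J_\lambda(\mu,\rho)$ with $v_\infty=\sup_\rho J_\infty(\rho)$ as $\lambda\to\infty$.

Put $r=(\log\lambda)^{-3/4}$ and $c_a=c_*/\sqrt a$. All estimates below are uniform in $\rho$ and $\mu$.

**The model without uncertainty.** Define
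$$U(t)=\log x_0-\int_0^t\rho\,ds+Z(t),\qquad F(t,h)=\mathbb P(U(t)+h\ge\log a).$$
Then $\log X=U+H$, where $H(t)=\int_0^t\mu(s)(V)\,ds$. By Lemma 5, $0\le\partial_hF\le Ct^{-1/2}$. Hence the equation $\bar h'=F(t,\bar h)$, $\bar h(0)=0$, has a unique solution, and $\bar X=e^{U+\bar h}$ is the unique state process with $\mu=M$.

Let $\bar m_t$ be the density of $\bar X(t)$, and put
$$\ell(t)=\partial_hF(t,\bar h(t))=a\,\bar m_t(a),\qquad L(t)=\int_0^t\ell(s)\,ds,$$
$$\Lambda(\rho)=\sqrt{\frac{3\pi^3}{2a}}\,\Big\{\int_0^T(e^{L(t)}-1)\,dt+\mathbb E[\theta]\,(e^{L(T)}-1)\Big\}.\tag{12}$$
By Lemma 5, $\Lambda(\rho)$ lies between two positive constants. We show that the opponent can lower the payoff by $(\Lambda(\rho)+o(1))r$, and by no more. We use the identity
$$J_\lambda(\mu,\rho)-J_\infty(\rho)=\mathbb E\Big[\int_0^T(H-\bar h)\,dt+\theta\big(H(T)-\bar h(T)\big)\Big]+\lambda\,\mathbb E\int_0^T\|\mu-M\|^2dt.\tag{13}$$

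We also use a linear response formula. If $h(0)=0$ and $h'=F(t,h)-r\,d(t)$ with $d\in L^1$, then
$$h(t)-\bar h(t)=-r\int_0^td(s)\exp\Big(\int_s^t\ell_h\Big)ds.\tag{14}$$
Here $\ell_h(s)\in[0,Cs^{-1/2}]$ is the average of $\partial_hF(s,\cdot)$ between $\bar h(s)$ and $h(s)$. By Lemma 5, $\ell_h\to\ell$ in $L^1$ when $\sup|h-\bar h|\to0$. Note also that $\int_0^t\ell(s)e^{L(t)-L(s)}ds=e^{L(t)}-1$.

**A strategy for the opponent.** Fix $t_0\in(0,T)$ and $\eta\in(0,1)$. For $t\ge t_0$ and $|h|\le2T$, Lemma 5 shows that the density $m$ of $e^{U(t)+h}$ satisfies $m(x)\ge m(a)\psi(x)$, where
$$\psi(x)=\max\big\{1-C|\log(x/a)|^\alpha,\ e^{-C(1+\log^2x)}\big\}$$
and $C$ is large. This function is slowly decaying, and $\psi(a)=1$.

Apply Proposition 6 to $\mathbb R\setminus V$ with $\varepsilon^2=(\lambda\log\lambda)^{-1}$. After multiplying by a number in $(0,1]$ we obtain, for large $\lambda$, a measure $\nu\ge-\psi\,dx$ with
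$$\nu(\mathbb R)=0,\qquad\|\nu\|\le\varepsilon,\qquad\nu(V)=-(1-\eta)c_*\sqrt a\,r .$$
Let $h$ solve
$$h'=F(t,h)+\mathbf 1_{t\ge t_0}\,a^{-1}\partial_hF(t,h)\,\nu(V),\qquad h(0)=0 .$$
For large $\lambda$ the right side is bounded by $2$. It is continuous in $h$, so a solution exists by Carathéodory's theorem.

Let $M(t)$ and $m_t$ be the law and density of $e^{U(t)+h(t)}$. Then $m_t(a)=a^{-1}\partial_hF(t,h(t))$, and
$$\mu(t)=M(t)+\mathbf 1_{t\ge t_0}\,m_t(a)\,\nu$$
is a deterministic probability measure with $\mu(t)(V)=h'(t)$. Thus $\mu$ is admissible, $H=h$, and $M(t)$ is indeed the law of the controlled state. The penalty in (13) is $O(1/\log\lambda)=o(r)$.

Formula (14) applies with $d=(1-\eta)c_a\mathbf 1_{t\ge t_0}\partial_hF(t,h)$. It shows first that $h-\bar h=O(r)$, and hence that $d\to(1-\eta)c_a\mathbf 1_{t\ge t_0}\ell$ in $L^1$. Insert (14) into (13), let $\lambda\to\infty$, and then let $\eta,t_0\to0$. This gives
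$$\inf_\mu J_\lambda(\mu,\rho)\le J_\infty(\rho)-(\Lambda(\rho)+o(1))\,r.\tag{15}$$

**No strategy does better.** It suffices to consider $\mu$ with $J_\lambda(\mu,\rho)\le J_\infty(\rho)$. Since $|H-\bar h|\le T$, the penalty in (13) is then bounded. Define $R$ by $e^{-R^2}=(\log\lambda)^2/\lambda$, so that $R^{-3/2}\sim r$. Let $\xi$ be the Lebesgue measure of the random set
$$\{t\le T:\|\mu(t)-M(t)\|>e^{-R^2/2}\}.$$
By Markov's inequality, $\mathbb E\xi\le C(\log\lambda)^{-2}$.

The mean of $M(t)$ is at most $x_0e^T$. Let $m_t$ be its density, and fix a small $\delta>0$. For $t$ outside the random set, Proposition 8 gives
$$|\mu(t)(V)-M(t)(V)|\le\Delta(t):=(1+\delta)c_*R^{-3/2}\sqrt{a+2\delta}\sup_{|x-a|<\delta}m_t(x)+CR^{-2}.$$
The function $\Delta$ is deterministic, and $\Delta(t)\le Crt^{-1/2}$ by Lemma 5. Put
$$h_\pm(t)=\int_0^t\big(M(s)(V)\pm\Delta(s)\big)ds .$$
Then $h_--\xi\le H\le h_++\xi$.

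Now $M(t)(V)=\mathbb P(U(t)+H(t)\ge\log a)$ and $\mathbb P(\xi>1/\log\lambda)\le C/\log\lambda$. Using the bound on $\partial_hF$ and $1/\log\lambda=o(r)$, we get
$$h_-'\ge F(t,h_-)-\Delta(t)-o(r)t^{-1/2},\qquad h_+'\le F(t,h_+)+\Delta(t)+o(r)t^{-1/2}.\tag{16}$$
By (14), $\bar h-Cr\le h_-\le h_+\le\bar h+Cr$. Consequently
$$\sup_t\mathbb E|\log X(t)-\log\bar X(t)|\le Cr .$$
For each $t_0>0$ the densities of these two variables are uniformly Hölder continuous when $t\ge t_0$, so their difference tends to zero uniformly there. Together with the bound $Ct^{-1/2}$ near $t=0$, this gives
$$\lim_{\delta\to0}\limsup_{\lambda\to\infty}\ \sup_{\rho,\mu}\int_0^T\big|r^{-1}\Delta(t)-c_a\ell(t)\big|\,dt=0,$$
where the supremum is over the pairs under consideration.

Apply (14) once more to the first inequality in (16). We obtain
$$h_-(t)-\bar h(t)\ge-r\,c_a(e^{L(t)}-1)-r\,\epsilon(\delta,\lambda),$$
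where $\epsilon(\delta,\lambda)$ vanishes in the same iterated limit. Since $H\ge h_--\xi$ and $\mathbb E\xi=o(r)$, formula (13) yields the reverse of (15).

**The value.** Write $g(\rho)=v_\infty-J_\infty(\rho)\ge0$. The two bounds are uniform in $\rho$, so
$$r^{-1}(v_\infty-v_\lambda)=\inf_\rho\{r^{-1}g(\rho)+\Lambda(\rho)\}+o(1).$$
Put $\Lambda_\eta=\inf\{\Lambda(\rho):g(\rho)\le\eta\}$ and $\Lambda_*=\lim_{\eta\downarrow0}\Lambda_\eta$. For every $\eta>0$, the infimum above lies between $\min(\eta/r,\Lambda_\eta)$ and $\eta/r+\Lambda_*$. It therefore tends to $\Lambda_*$ as $r\to0$. We summarize the result.

**Theorem 10.** *In the game of this section, with $V=[a,\infty)$ and $\Lambda$ given by (12), as $\lambda\to\infty$,*
$$J_\infty(\rho)-\inf_\mu J_\lambda(\mu,\rho)=\frac{\Lambda(\rho)+o(1)}{(\log\lambda)^{3/4}}$$
*uniformly over admissible $\rho$. Moreover,*
$$v_\infty-v_\lambda=\frac{\Lambda_*+o(1)}{(\log\lambda)^{3/4}},\qquad\Lambda_*=\lim_{\eta\downarrow0}\ \inf\{\Lambda(\rho):J_\infty(\rho)\ge v_\infty-\eta\}\in(0,\infty).$$
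*The constants do not depend on $\mathbb G^{(1)}$. Deterministic choices of $\mu$ attain the loss to leading order.*

To keep the loss below a small tolerance $\epsilon$, the penalty must therefore be as large as $\exp\{(1+o(1))(\Lambda_*/\epsilon)^{4/3}\}$. The other norms of [1] cannot do better: Proposition 6 holds for every $k$, so (15) remains true with $\|\cdot\|_k$ in the penalty.

## 6 Appendix

We prove Lemma 7. Put $\varrho=R/2$.

*Step 1: an outer function.* For $\operatorname{Re}z>0$ and $\operatorname{Re}p>0$ define
$$P(z)=\frac1\pi\int_{-1}^1(1-v^2)\operatorname{Re}\frac1{z-iv}\,dv,\qquad\mathcal E(p)=\exp\Big(\frac{\varrho^2}\pi\int_{-1}^1\frac{1-v^2}{p/\varrho-iv}\,dv\Big).$$
The function $P$ is the Poisson integral of $(1-v^2)_+$, and it extends continuously to the closed half-plane. The function $\mathcal E$ is bounded and holomorphic, with
$$|\mathcal E(p)|=e^{\varrho^2P(p/\varrho)},\qquad|\mathcal E(iy)|=e^{(\varrho^2-y^2)_+}.$$
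For $x\ge0$, the function $e^{-px}\mathcal E(p)/(1+p)$ belongs to the Hardy space $H^2$ of the right half-plane. Cauchy's formula gives
$$e^{-px}=\frac{1+p}{2\pi\mathcal E(p)}\int_{\mathbb R}\frac{e^{-ixy}\,\mathcal E(iy)}{(1+iy)(p-iy)}\,dy.\tag{17}$$

*Step 2: a contour.* Choose $A\ge1$ with $\kappa'^2<\kappa^2A^2/(A^2+1)$. Let $\Gamma$ be the positively oriented boundary of
$$\{z=\beta+i\alpha:\ \beta\ge0,\ |\alpha|\le\tfrac34+\beta,\ |z|\le A\}.$$
It consists of a vertical side, two slanted sides and an arc. For $\beta>0$ and $|v|\le1$,
$$\frac12\operatorname{Re}\Big(\frac1{z-iv}+\frac1{z+iv}\Big)=\frac{\beta(|z|^2+v^2)}{(|z|^2+v^2)^2-4\alpha^2v^2}.$$
On the slanted sides $3\alpha^2\ge\beta^2+1$, so $4\alpha^2\ge|z|^2+v^2$ and this expression is at least $\beta/|z|^2$. On the arc it is at least $\beta/(A^2+1)$. Since $\frac1\pi\int_{-1}^1(1-v^2)dv=\kappa^2/2$, on these three pieces
$$P(z)\ge\frac{A^2}{A^2+1}\,\frac{\kappa^2}2\operatorname{Re}\frac1z .$$
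Moreover $P$ is continuous and positive on all of $\Gamma$, since $P\ge7/16$ on the vertical side. Hence there is $c_0>0$ such that
$$P(z)-\frac{\kappa'^2}2\operatorname{Re}\frac1z\ge c_0,\qquad z\in\Gamma\setminus\{0\}.\tag{18}$$

*Step 3: the representation.* Put
$$\mathcal B_t(q)=\sum_{l\ge0}\frac{l!\,t^{2l}}{(2l)!\,q^{l+1}}=\frac1q+\frac{t^2}{2q^2}\int_0^1e^{t^2(1-s^2)/(4q)}ds .$$
The second equality follows by expanding the exponential. The contour $\Gamma_R=\varrho\Gamma-b/2$ encloses the origin. With $p=q+b$, the residue theorem gives
$$e^{-bx}\cos(t\sqrt x)=\frac1{2\pi i}\oint_{\Gamma_R}e^{-px}\,\mathcal B_t(q)\,dq.\tag{19}$$

On $\Gamma_R$ we have $\operatorname{Re}p\ge b/2$ and $b/2\le|q|\le CR$. Since $t^2/4\le\frac12\kappa'^2\varrho^3$, at the point $q=\varrho z-b/2$ we have
$$\log\Big|\frac{\mathcal B_t(q)}{\mathcal E(p)}\Big|\le O(\log R)+\varrho^2\Big[\frac{\kappa'^2}2\Big(\operatorname{Re}\frac1{z-b/R}\Big)_+-P(z+b/R)\Big].$$
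On the vertical side the positive part vanishes. On the other pieces $|z|\ge3/4$. By (18) and uniform continuity, for large $R$,
$$|\mathcal B_t(q)/\mathcal E(p)|\le e^{-c_0\varrho^2/2}\qquad\text{on }\Gamma_R.$$

Substituting (17) into (19), we find $e^{-bx}\cos(t\sqrt x)=\int_{\mathbb R}e^{-ixy}\tilde G_t(y)\,dy$ for $x\ge0$, where
$$\tilde G_t(y)=\frac{\mathcal E(iy)}{4\pi^2i\,(1+iy)}\oint_{\Gamma_R}\frac{(1+p)\,\mathcal B_t(q)}{\mathcal E(p)\,(p-iy)}\,dq .$$
The length of $\Gamma_R$ and the quantities $|1+p|$ and $|1+iy|/|p-iy|$ are bounded by fixed powers of $R$. So for some $c>0$ and all large $R$,
$$|\tilde G_t(y)|\le e^{-cR^2}\,\frac{e^{(\varrho^2-y^2)_+}}{\pi(1+y^2)} .$$
The function $G_t=\tilde G_t\mathbf 1_{[-\varrho,\varrho]}$ satisfies the first bound of the lemma. The discarded part has $L^1$ norm at most $e^{-cR^2}$, which gives the second. $\square$
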